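\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\nc}{nc}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Efficient Learning of Arbitrarily Truncated Mixtures of Many Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}
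\maketitle

\begin{abstract}
Nagarajan and Panageas \cite{NP20} analyzed population EM for a truncated mixture of two Gaussians and asked about finitely many samples and more components. We study the underlying learning problem when the number $k$ of components is part of the input. The components are $d$-dimensional with a known common covariance, and the truncation set is an arbitrary measurable set given by a membership oracle. Suppose that each component has weight at least $1/\poly(k)$ and survives truncation with constant probability. If the means are $(\log k)^{1/2+c}$-separated, we recover all parameters to accuracy $\eps$ in time $\poly(d,k,1/\eps)$. With no separation and no bound on the means, we learn the \emph{untruncated} mixture in total variation in time $\poly(d)(k/\eps)^{O(\log\log(k/\eps))}$. For means in a ball we need neither assumption on the individual components. There our running time is polynomial in $d$, $k$ and the minimax sample complexity on the line, which we determine up to a polynomial. The main step converts a truncated sample into a signed sample from an untruncated mixture with rescaled means and different positive weights. This restores the low-rank structure of the moments, which truncation destroys.
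\end{abstract}

\section{Introduction}

A sample is \emph{truncated} when it is recorded only if it lands in some set $S$. Truncated statistics aims to recover the whole population from such a record. Daskalakis, Gouleakis, Tzamos and Zampetakis \cite{DGTZ18} showed how to do this efficiently for one high-dimensional Gaussian, for any $S$ of constant mass with a membership oracle. They also showed that some knowledge of $S$ is necessary. Later work replaced the oracle by structural assumptions on $S$ \cite{KTZ19,LMZ24} and treated smooth nonparametric densities \cite{DKTZ21}.

For mixtures the likelihood is no longer concave, and the usual method in practice is Expectation-Maximization (EM) \cite{LS12}. Nagarajan and Panageas \cite{NP20} analyzed its population version for two balanced components with opposite means. They proved global convergence on the line and local convergence in higher dimensions, where they found additional fixed points. A gradient variant has similar guarantees \cite{NPPVY23}. With three or more components EM can fail even without truncation \cite{JZBWJ16}. Tai and Aragam \cite{TA23} used moments instead, and estimated $k$ univariate components censored to an interval from $\eps^{-O(k)}$ samples.

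Much more is known for complete data. Polynomial time for each fixed $k$ was achieved in \cite{MV10,BS10}. For a known common covariance the main question then became whether the time can be polynomial in $k$ as well. Separation of order $\sqrt{\log k}$ is necessary to recover the means from polynomially many samples \cite{RV17}. Li and Liu \cite{LL22} gave a polynomial-time algorithm at separation $(\log k)^{1/2+c}$ by computing high-order moments implicitly. Diakonikolas and Kane \cite{DK24} extended this method. They reached separation $O(\sqrt{\log k})$ when all distances are comparable, and obtained density estimation for means in a ball of radius $O(\sqrt{\log k})$. Tuan and Hiep \cite{TH26} recently removed the restriction on the radius. We ask how much of this theory survives an arbitrary truncation.

\subsection{Our results and techniques}

Let $f=\sum_{i=1}^k w_i\NN(\mu_i,I)$; any known common covariance reduces to this case. Write $s(\mu)$ for the mass of $S$ under $\NN(\mu,I)$, and let $0<\alpha,\eps\le 1/2$. Our algorithms receive samples from $f$ conditioned on $S$ and an oracle for $S$, and succeed with probability $9/10$. The first two theorems allow unbounded means and assume that, for a given $K\ge2$,
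\begin{equation}\label{eq:ass}
w_i\ge 1/K\quad\text{and}\quad s(\mu_i)\ge\alpha\qquad\text{for all } i .
\end{equation}

\begin{theorem}[Separated means]\label{thm:sep}
Assume \eqref{eq:ass} and put $\Lambda=\log(K/\alpha)$. Suppose that the means are at pairwise distance at least $\Delta\ge C\sqrt\Lambda$, where $C$ is an absolute constant. Then all weights and means can be estimated to accuracy $\eps$, up to relabeling, in time
\[
\poly(d,1/\eps)\cdot (K/\alpha)^{O\left(1+\frac{\log(\Lambda/\alpha)}{\log(\Delta^2/\Lambda)}\right)} .
\]
In particular, the time is $\poly(d,K,1/\eps)$ if $\Delta\ge C\Lambda^{1/2+c}$ for a fixed $c>0$ and $1/\alpha$ is at most polylogarithmic in $K$.
\end{theorem}

\begin{theorem}[Arbitrary means]\label{thm:arb}
Assume \eqref{eq:ass} and put $L=\log(K/(\alpha\eps))$. A sampler for a distribution within total variation distance $\eps$ of the untruncated mixture $f$ can be computed in time $\poly(d)\,(L/\alpha)^{O(L)}$. For constant $\alpha$ this is $\poly(d)\,(K/\eps)^{O(\log\log(K/\eps))}$.
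\end{theorem}

The third theorem allows arbitrary weights and, as in \cite{NP20}, only bounds the total mass of $S$. For $R\ge1$ define
\begin{equation}\label{eq:m}
\kappa(n)=\frac{R\sqrt{n+\log(1/\alpha)}}{n},\qquad
m_*=\min\{n\in\mathbb N:\ \kappa(n)\le\tfrac12,\ \kappa(n)^n\le\eps\}.
\end{equation}

\begin{theorem}[Bounded means]\label{thm:bdd}
Suppose that $|\mu_i|\le R$ for all $i$ and $\sum_i w_is(\mu_i)\ge\alpha$. A sampler for a distribution within total variation distance $\eps$ of $f$ can be computed in time $\poly(d,k)\,(m_*/\alpha)^{O(m_*)}$.

Conversely, if $\alpha$ and $\eps$ are below an absolute constant and $k\ge m_*$, then every estimator needs $(m_*/\alpha)^{\Omega(m_*)}$ samples, even when $d=1$ and $S$ is a known interval.
\end{theorem}

\begin{remark}
For fixed $R$ and $\alpha$ the time in Theorem \ref{thm:bdd} is $\poly(d,k,1/\eps)$. For $R=\sqrt{\log k}$ and small fixed $\alpha,\eps$, the time is $\poly(d)k^{O(\log\log k)}$, and $k^{\Omega(\log\log k)}$ samples are necessary. The same problem is polynomial with complete data \cite{DK24}, so truncation provably changes its complexity. The hard instances have components that rarely survive. We do not know whether the $\log\log$ in Theorem \ref{thm:arb} is needed when $\alpha$ is constant.
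\end{remark}

Theorem \ref{thm:sep} attains the separation of \cite{LL22} under every truncation. At the optimal separation $C\sqrt{\log K}$, with constant $\alpha$, it takes time $\poly(d,1/\eps)K^{O(\log\log K)}$. To our knowledge, no running time polynomial in $k$ was known for arbitrarily truncated mixtures, either at polylogarithmic separation or for bounded means. Our algorithms use moments, and we make no claim about the convergence of EM.

\paragraph{Technical Overview}
The method of \cite{LL22,DK24} views $\sum_iw_i\mu_i^{\otimes 2j}$ as a positive semidefinite matrix of rank $k$ and builds its range one order at a time. The Hermite moments of a truncated mixture need be neither positive nor of low rank. The discrepancy cannot be treated as small noise, because eigenvalues of size $1/k$ must be resolved.

Our starting point is that this range does not depend on the weights, as long as they are positive. We split a sample as $x=u+\tau v$ with $\tau$ small. Given $u$ and the component, $v$ is a truncated Gaussian with the tiny mean $\tau\mu_i$. Its density ratio is nearly a polynomial of low degree, and we extrapolate it beyond the truncation set along random ellipses. The outcome is a signed sample from an \emph{untruncated} mixture with means $\tau\mu_i$ and unknown nonnegative weights (Lemma \ref{lem:view}). For means of norm at most $R$, the range at order $m$ then costs $\poly(d,k)(mR/\alpha)^{O(m)}$. The required accuracy $1/\poly(k)$ affects $\tau$ but not this exponent.

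For unbounded means we keep a list of points that approximates every mean within a radius $r$, and repeatedly halve $r$. This replaces the recursive clustering of \cite{LL22} and uses a variant of their pair test. It fits our setting because restricting the data to the neighborhood of a listed point is just one more known truncation. Order about $\Lambda/\log(r^2/\Lambda)$ suffices at radius $r$, which keeps the cost polynomial down to $r=\Lambda^{1/2+c}$. We finish with a local iteration in the spirit of \cite{RV17}, or by fitting the density near each listed point, as \cite{TH26} do for complete data.

\section{Background}

\subsection{Truncated Mixture Model}
As in \cite{NP20}, we allow a truncation \emph{function} $S:\RR^d\to[0,1]$. On each query $x$, the oracle accepts independently with probability $S(x)$. Put $s(\mu)=\EE_{\NN(\mu,I)}S$ and $Z=\sum_iw_is(\mu_i)$. The samples have density $Sf/Z$, and $Z\ge\alpha$ in all three theorems. The bounds $K$, $\alpha$, $\Delta$, $R$ are known, and an upper bound on $k$ suffices.

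We count real arithmetic operations, random draws, samples and oracle calls. The failure probability of each estimation step can be reduced to $\delta$ at a cost polynomial in $1/\delta$, and we leave the resulting union bounds implicit. The letter $C$ denotes a large absolute constant that may change between occurrences.

\subsection{Gaussian Facts}
Let $\gamma=\NN(0,I)$. Norms and inner products of functions are taken in $L^p(\gamma)$, and $|\cdot|$ is the Euclidean norm of a vector or tensor. The density of $\NN(\mu,I)$ with respect to $\gamma$ is $e_\mu(x)=e^{\mu\cdot x-|\mu|^2/2}$, and $\norm{e_\mu}_p=e^{(p-1)|\mu|^2/2}$. For $0\le\chi\le1$, Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
\ip{\chi}{e_{\mu'}}\ge\ip{\chi}{e_\mu}^2e^{-|\mu-\mu'|^2},\qquad
|\nabla_\mu\ip{\chi}{e_\mu}|\le\ip{\chi}{e_\mu}^{1/2}\le1 .
\end{equation}
Let $\mathsf T_t\phi(y)=\EE_{g\sim\gamma}\phi(ty+\sqrt{1-t^2}g)$. Hypercontractivity \cite{OD14} states that $\norm{\mathsf T_t\phi}_p\le\norm\phi_2$ for $p\ge2$ and $|t|\le(p-1)^{-1/2}$. It implies $\norm\phi_4\le3^{J/2}\norm\phi_2$ for polynomials of degree $J$. Factoring $\mathsf T_t=\mathsf T_{1/\sqrt p}\mathsf T_{t\sqrt p}$ also gives
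\begin{equation}\label{eq:hyp}
\norm{\mathsf T_t\chi-\EE\chi}_p\le|t|\sqrt p\qquad\text{if }0\le\chi\le1\text{ and }|t|\sqrt p\le1 .
\end{equation}

We use the standard splitting of a Gaussian observation (see \cite[Lemma 2.2]{TH26}). Draw independent $g_1,\dots,g_j\sim\gamma$ with average $\bar g$, and set
\[
x^{[j]}=\bigotimes_{b=1}^j\big(x+\sqrt j\,(g_b-\bar g)\big).
\]
If $x\sim\NN(\mu,I)$, the factors are independent with law $\NN(\mu,jI)$. Hence $H_j(x)=\EE_g\,x^{[j]}$ has mean $\mu^{\otimes j}$ under every $\NN(\mu,I)$, so it is the Hermite tensor. We have $\norm{\ip{T}{H_j}}_2\le\sqrt{j!}\,|T|$ and the orthogonal expansion $e_\mu=\sum_j\ip{\mu^{\otimes j}}{H_j}/j!$.

\subsection{Signed Samplers}
\begin{definition}[Signed sampler]
A signed sampler for $F\in L^2(\gamma)$, with bias $\eta$ and cost $B$, returns in time $B\poly(d)$ a random pair $(W,Y)\in[-B,B]\times\RR^d$ such that
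\[
\EE[W\phi(Y)]=\lambda\ip{\tilde F}{\phi}\quad\text{for all bounded }\phi,
\]
where $\|\tilde F-F\|_2\le\eta$. The scale $\lambda\in[1,B]$ need not be known.
\end{definition}

Such a sampler also handles polynomials. Let $\phi(x,g)$ have degree $J$ in $x$ and auxiliary Gaussians $g$. Clipping it to $[-t,t]$ changes it in $L^2$ by at most $\norm\phi_4^2/t\le3^J\norm\phi_2^2/t$. Therefore $\lambda\ip{\tilde F}{\EE_g\phi}$ can be estimated within $\zeta$ from $\poly(B,\|\tilde F\|_2,\norm\phi_2,3^J,1/\zeta)$ draws.

A \emph{kernel} of cost $B$ is a randomized map $x\mapsto(W,Y)$ with $|W|\le B$, computed in time $B\poly(d)$ using the oracle. Its \emph{response} to $\mu$ is the function $\Res_\mu$ defined by
\[
\EE_{x\sim\NN(\mu,I)}[S(x)W\phi(Y)]=\ip{\Res_\mu}{\phi}.
\]
Applying a kernel to a truncated sample gives a signed sampler with $\tilde F=\sum_iw_i\Res_{\mu_i}$ and $\lambda=1/Z$. A kernel for the truncation $S\one_G$ is used in the same way, with $W=0$ when $x\notin G$. All our sets $G$ are explicit, and the time to test membership in them is absorbed in the bounds of the theorems.

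\section{Properties of Truncated Samples}

\subsection{Removing the Truncation}
We first construct a kernel whose response is close to $e_\mu$. Polynomial extrapolation from a truncation set appears in \cite{DKTZ21,TA23}. We avoid any dependence of the weight $W$ on the dimension by working along the rotations $z\cos\theta+y\sin\theta$, a device familiar from Gaussian analysis (see, e.g., \cite{K11}).

\begin{lemma}[Extrapolation]\label{lem:ext}
Let $n\ge1$, $p\ge2$, $R\ge1$, $G\subset\RR^d$ and $M=\lceil512pe^{R^2}/\alpha^2\rceil$. For every $S$ there are a kernel of cost $M(npR/\alpha)^{O(n)}$ and a function $0\le\omega(y,z)\le M\one_G(z)$, with $\bar\omega(y):=\EE_{z\sim\gamma}\omega(y,z)\le1$, such that:
\begin{enumerate}
\item For all $\mu,y$ and all $\rho\ge16$,
\[
|\Res_\mu(y)-\bar\omega(y)e_\mu(y)|\le(16/\rho)^n\,\EE_{z\sim\gamma}\Big[\omega(y,z)e^{\rho|\mu\cdot y|+\rho|\mu\cdot z|-|\mu|^2/2}\Big].
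\]
\item If some $\mu_0$ has $|\mu_0|\le R$, $s(\mu_0)\ge\alpha$ and $\NN(\mu_0,I)(G)\ge1-\alpha/16$, then $\norm{1-\bar\omega}_4\le2e^{-p/4}$.
\item $Y=x\sin\theta+g\cos\theta$, where $x$, $\theta$ and $g\sim\gamma$ are independent.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\delta=\alpha/(12R\sqrt p)$, $\sigma=\alpha\delta/(32n)$, $M_1=\lceil(16/\alpha)^{2n+1}\rceil$ and $x_\theta=z\cos\theta+y\sin\theta$.

A \emph{trial} at $(y,z)$ draws independent uniform angles $\theta_0,\dots,\theta_{2n}\in[-\delta,\delta]$. It succeeds if $z\in G$, the angles are pairwise at least $\sigma$ apart, and the oracle accepts every $x_{\theta_j}$. Let $q_1(y,z)$ be its success probability, and put $b=1-(1-q_1)^{M_1}$. A \emph{round} at $y$ draws a fresh $z'\sim\gamma$ and succeeds if one of $M_1$ trials at $(y,z')$ does. Its success probability is $q_2(y)=\EE_zb(y,z)$.

Let $N_1$ be the number of fresh trials at $(y,z)$ up to the first success, capped at $M_1$. Let $N_2$ be the number of fresh rounds at $y$ up to the first success, capped at $M$. Summing geometric series gives $q_1\EE N_1=b$ and $q_2\EE N_2=1-(1-q_2)^M$. Set $\omega=b\,\EE N_2$, so that $\bar\omega=1-(1-q_2)^M$.

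Given $x$, the kernel draws angles $\theta_0,\dots,\theta_{2n}$ and $g\sim\gamma$, and sets
\[
z=x\cos\theta_0-g\sin\theta_0,\qquad Y=y=x\sin\theta_0+g\cos\theta_0 .
\]
Then $x_{\theta_0}=x$. It performs the trial at $(y,z)$ with these angles, omitting the oracle call at $x_{\theta_0}$. On failure it returns $W=0$, and on success
\[
W=(2n+1)\ell_0N_1N_2,\qquad\text{where}\quad
\ell_j=\prod_{l\ne j}\frac{\sin((\pi/2-\theta_l)/2)}{\sin((\theta_j-\theta_l)/2)} .
\]
Since $|\ell_0|\le(\pi/\sigma)^{2n}$, the cost is as claimed. Item 3 is immediate.

If $x\sim\gamma$, then $(y,z)\sim\gamma\otimes\gamma$ independently of the angles. In the definition of the response, the factor $S(x)$ supplies the omitted oracle call. Success is then symmetric in the angles, so
\[
\Res_\mu(y)=\EE_z\Big[\omega(y,z)\,\EE\Big[\sum_j\ell_je_\mu(x_{\theta_j})\ \Big|\ \text{the trial at $(y,z)$ succeeds}\Big]\Big].
\]
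The inner sum is the trigonometric interpolant of $\theta\mapsto e_\mu(x_\theta)$ evaluated at $\pi/2$, and $x_{\pi/2}=y$. By Appendix \ref{app:int}, it differs from $e_\mu(y)$ by at most $(16/\rho)^ne^{\rho|\mu\cdot y|+\rho|\mu\cdot z|-|\mu|^2/2}$, whatever the angles are. This proves item 1.

For item 2 let $h(y)=\EE_\theta\EE_{z\sim\NN(\mu_0,I)}S(x_\theta)$, with $\theta$ uniform in $[-\delta,\delta]$. For fixed $\theta$ the inner expectation is $\mathsf T_{\sin\theta}[S(\cdot+\mu_0\cos\theta)](y)$. Its mean is $s(\mu_0\cos\theta)\ge\alpha-R\delta^2\ge\alpha/2$, by \eqref{eq:cs}. By \eqref{eq:hyp}, $\norm{h-\EE h}_p\le\alpha/12$. Hence $h(y)\ge\alpha/4$ outside a set of measure $3^{-p}$.

Fix a $y$ with $h(y)\ge\alpha/4$. The set of $z\in G$ with $\EE_\theta S(x_\theta)\ge\alpha/8$ has mass at least $\alpha/16$ under $\NN(\mu_0,I)$. By \eqref{eq:cs} it has mass at least $(\alpha/16)^2e^{-R^2}$ under $\gamma$. For such a $z$, draw the angles one at a time. The earlier angles exclude at most a fraction $2n\sigma/\delta=\alpha/16$ of the interval. Thus $q_1\ge(\alpha/16)^{2n+1}$ and $b\ge1/2$. It follows that $q_2(y)\ge p/M$ and $\bar\omega(y)\ge1-e^{-p}$. Therefore $\norm{1-\bar\omega}_4^4\le3^{-p}+e^{-4p}$.
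\end{proof}

Used directly, this lemma needs $n\gtrsim R^2$, which is too expensive for large means. The next lemma applies it to a small part of the sample. The degree can then be chosen freely, at the price of changing the weights.

\begin{lemma}[Untruncated weak views]\label{lem:view}
Let $n\ge1$, $R\ge1$, $A\ge(2n/\alpha)^C$ and $\tau=1/(RA)$. For every $S$ there are a kernel of cost $A^{O(n)}$ and a function $a:\RR^d\to[0,1]$ such that:
\begin{enumerate}
\item If $|\mu|\le R$, then $\norm{\Res_\mu-a(\mu)e_{\tau\mu}}_2\le A^{-n}$. If also $s(\mu)\ge\alpha$, then $a(\mu)\ge\alpha/8$.
\item For all $\mu$, $\norm{\Res_\mu}_2\le A^{O(n)}s(\mu)^{1/4}e^{\tau^2|\mu|^2}$.
\item For all $\mu,\mu'$,
\[
a(\mu')\ge a(\mu)^2e^{-|\mu-\mu'|^2},\qquad|\nabla a(\mu)|^2\le a(\mu)\le\frac8\alpha\,s\big((1-\tau^2)\mu\big).
\]
\end{enumerate}
Given $\mu$, a coin with success probability $a(\mu)$ can be simulated at cost $A^{O(n)}$.
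\end{lemma}

\begin{proof}
Draw $g\sim\gamma$ and set $v=\tau x+\sqrt{1-\tau^2}\,g$ and $u=x-\tau v$. If $x\sim\NN(\mu,I)$, then
\[
u\sim\NN\big((1-\tau^2)\mu,(1-\tau^2)I\big)\quad\text{and}\quad v\sim\NN(\tau\mu,I)
\]
are independent. Given $u$, the truncation acts on $v$ through $S_u(v)=S(u+\tau v)$, for which we have an oracle.

Query $S_u$ at $\lceil Cn\log A/\alpha\rceil$ fresh standard Gaussian points. Say that $u$ \emph{passes} if at least a fraction $\alpha/8$ of them are accepted, and let $\chi(u)$ be the probability of passing. Write $t(u)=\EE_\gamma S_u$. By Chernoff's bound, $\chi\ge1/2$ when $t\ge\alpha/4$, and $\chi\le A^{-2n}$ when $t\le\alpha/16$. By Markov's inequality, $\chi\le8t/\alpha$ always.

Define $a(\mu)=\EE\chi(u)$. Since $\EE t(u)=s((1-\tau^2)\mu)$, item 3 follows from the last bound and \eqref{eq:cs}. If $|\mu|\le R$ and $s(\mu)\ge\alpha$, then $\EE t(u)\ge\alpha/2$. In that case $t(u)\ge\alpha/4$ with probability at least $\alpha/4$, and $a(\mu)\ge\alpha/8$.

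The kernel applies Lemma \ref{lem:ext} to $v$ and $S_u$, with degree $2n$, radius $1$, mass parameter $\alpha/16$, $G=\RR^d$ and $p=8n\log A$. It resets $W$ to $0$ if $u$ does not pass. Writing $\Res^u$ and $\bar\omega^u$ for the objects of that lemma, we have
\[
\Res_\mu=\EE_u\big[\chi(u)\Res^u_{\tau\mu}\big].
\]
Let $|\mu|\le R$, so that $|\tau\mu|\le1/A$. Taking $\rho=A$ gives, for every $u$,
\[
\norm{\Res^u_{\tau\mu}-\bar\omega^ue_{\tau\mu}}_2\le C\alpha^{-2}n\log A\cdot(16/A)^{2n}.
\]
Moreover $\chi(u)\norm{(1-\bar\omega^u)e_{\tau\mu}}_2\le CA^{-2n}$. When $t(u)\ge\alpha/16$ this follows from Lemma \ref{lem:ext}(2) with $\mu_0=0$, and otherwise from the bound on $\chi$. The two errors sum to at most $A^{-n}$, proving item 1.

Finally, under $x\sim\NN(\mu,I)$, Lemma \ref{lem:ext}(3) shows that the law of $Y$ is a mixture of Gaussians $\NN(\nu,I)$ with $|\nu|\le\tau|\mu|$. Two applications of H\"older's inequality give
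\[
\EE[S(x)|\phi(Y)|]\le s(\mu)^{1/4}\big(\EE|\phi(Y)|^{4/3}\big)^{3/4}\le s(\mu)^{1/4}\norm\phi_2\,\sup_\nu\norm{e_\nu}_3^{3/4}.
\]
Together with $|W|\le A^{O(n)}$, this is item 2.
\end{proof}

\subsection{Learning the Span of the Tensor Powers}
A \emph{chain} of width $k$ is a sequence $P_0=1$, $P_j=U_j(P_{j-1}\otimes I_d)$, where $U_j$ has at most $k$ rows and these are orthonormal. We store only the $U_j$, and can apply $P_j$ to a rank-one tensor in time $\poly(d,k,j)$. Put $\err_j(v)=|v^{\otimes j}-P_j^TP_jv^{\otimes j}|$.

The next lemma is the compression scheme of \cite{LL22,DK24}, stated for biased signed samples. Its proof is in Appendix \ref{app:comp}.

\begin{lemma}[Compression]\label{lem:comp}
Let $F=\sum_{i\le k}b_ie_{v_i}$ with $b_i\ge0$, $\sum b_i\le1$ and $|v_i|\le1$. From a signed sampler for $F$ with bias $\eta\le1$ and cost $B$, one can compute in time $\poly(d,k,B,(2m)^m,1/\eta)$ a chain of width $k$ with
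$\sum_ib_i\err_j(v_i)^2\le4m\sqrt k\,(2m)^m\eta$ for all $j\le m$.
\end{lemma}

\begin{lemma}[Subspaces from truncated samples]\label{lem:sub}
Let $m\ge1$, $R\ge1$, $0<\zeta\le1/2$ and $G\subset\RR^d$. Call a mean \emph{near} if $|\mu_i|\le R$. Suppose either that all means are near, or that
\[
R^2\ge C\big(m\log(mR/\alpha)+\log(k/\zeta)\big)
\]
and every other mean has $\NN(\mu_i,I)(G)\le e^{-|\mu_i|^2/128}$. In time $\poly(d,k,1/\zeta)(mR/\alpha)^{O(m)}$ one can compute chains $P,P'$ of widths $k,k^2$ such that, for all near means and all $j\le m$,
\[
w_ia(\mu_i)\err_j(\mu_i)^2\le\zeta,\qquad
w_iw_la(\mu_i)a(\mu_l)\err'_j(\mu_i-\mu_l)^2\le\zeta .
\]
Here $a$ is given by Lemma \ref{lem:view} for the truncation $S\one_G$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:view} to $S\one_G$ with $n=3m$ and $A=(k/\zeta)^{1/m}(2mR/\alpha)^{C}$. By item 2, a mean that is not near has response of norm at most $A^{O(m)}e^{-R^2/1024}\le A^{-3m}$. We thus have a signed sampler of bias $\eta=2A^{-3m}$ for
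\[
F=\sum_{i\text{ near}}b_ie_{\tau\mu_i},\qquad b_i=w_ia(\mu_i).
\]
From two independent draws form $(WW',(Y-Y')/\sqrt2)$. This is a signed sampler for $\sum_{i,l}b_ib_le_{\tau(\mu_i-\mu_l)/\sqrt2}$. Conditional expectation contracts $L^2$, so its bias is at most $\|\tilde F\otimes\tilde F-F\otimes F\|_2\le5\eta$.

Apply Lemma \ref{lem:comp} to both samplers. Since $\err_j$ is homogeneous of degree $j$, both quantities in the statement are at most
\[
4mk(2m)^m\cdot10A^{-3m}\cdot(\sqrt2RA)^{2m}=40mk(4mR^2/A)^m\le\zeta.\qedhere
\]
\end{proof}

Once a chain is known, density estimation is a least squares problem with few unknowns. The following lemma is proved in Appendix \ref{app:fit}.

\begin{lemma}[Fitting]\label{lem:fit}
Suppose we have a signed sampler for $F$ with bias $\eta$, cost $B$ and scale $\lambda$, a chain of width $k$, and a set $G$. Suppose that a set $\mathcal I$ of components with $|\mu_i|\le R$ satisfies
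\[
\Big\|F-\one_G\sum_{i\in\mathcal I}w_ie_{\mu_i}\Big\|_2\le\eta,\qquad
\sum_{j\le n}\sum_{i\in\mathcal I}w_i\err_j(\mu_i)\le\eta,\qquad
\sum_{j>n}\frac{R^{2j}}{j!}\le\eta^2 .
\]
In time $B'=\poly(d,k,B,(2n)^n,e^R,1/\eta)$ one can find a function $h$, bounded by $B'$ and computable in time $B'$, with $\norm{h/\lambda-F}_2\le7\eta$.
\end{lemma}

\section{Bounded Means}\label{sec:bdd}
In this section we prove the upper bound of Theorem \ref{thm:bdd}. The chain comes from weak views, which are very accurate but have the wrong weights. The coefficients come from Lemma \ref{lem:ext}, which preserves the weights and only needs accuracy $\eps$. This is why the exponent does not depend on $k$.

Write $m=m_*$ and $\beta=\log(1/\alpha)$. From \eqref{eq:m} we get $m\ge4R^2$ and $1/\eps\le m^{m/2}$. Let $n=C_1m$ for a large integer constant $C_1$, so that $\kappa(n)\le\kappa(m)/\sqrt{C_1}$. Apply Lemma \ref{lem:ext} with $G=\RR^d$ and $p=6R^2+4\log(28/\eps)$. The cost is $(m/\alpha)^{O(m)}$, and $\log M\le C(m+\beta)$. Some mean has $s(\mu_i)\ge\alpha$, so for all $|\mu|\le R$,
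\[
\norm{(1-\bar\omega)e_\mu}_2\le2e^{-p/4}e^{3R^2/2}\le\eps/14 .
\]
Take $\rho=1/\kappa(n)$ and $q=(n+\beta)/n$, so that $q\rho^2R^2=n$. Since $\omega\le M$ and $\bar\omega\le1$, H\"older's inequality gives
\[
\EE_z\big[\omega e^{\rho|\mu\cdot z|}\big]\le2M^{1/q}e^{q\rho^2R^2/2}\le e^{Cn},\qquad\big\|e^{\rho|\mu\cdot y|}\big\|_2\le2e^n,
\]
with $C$ independent of $C_1$. Hence
\[
\norm{\Res_\mu-\bar\omega e_\mu}_2\le(C\kappa(n))^n\le(\kappa(m)/2)^n\le\eps/14 .
\]
We have obtained a signed sampler of bias $\eps/7$ for $F=\sum_iw_ie_{\mu_i}$. Similarly, $\sum_{j>n}R^{2j}/j!\le(e\kappa(n)^2)^n\le(\eps/7)^2$.

Next apply Lemma \ref{lem:sub} up to order $n$, with $G=\RR^d$. One mean has $a(\mu_i)\ge\alpha/8$, so by Lemma \ref{lem:view}(3) every mean has $a(\mu_i)\ge a_0:=(\alpha/8)^2e^{-4R^2}$. By Cauchy--Schwarz, $\sum_iw_i\err_j(\mu_i)\le\sqrt{k\zeta/a_0}$. Choose $\zeta$ to make this $\eps/(7n)$.

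Lemma \ref{lem:fit} now gives $h$ with $\norm{Zh-F}_1\le\eps$. The distribution proportional to $|h|\,d\gamma$ is within total variation distance $\eps$ of $f$. It can be sampled by rejection from $\gamma$, because $h$ is bounded. Every step takes time $\poly(d,k)(m/\alpha)^{O(m)}$. \qed

\section{Unbounded Means}
In this section we assume \eqref{eq:ass} and prove Theorems \ref{thm:sep} and \ref{thm:arb}. A sample comes from component $i$ with probability at least $\alpha/K$. Given its component, its density is at most $1/\alpha$ times that of $\NN(\mu_i,I)$.

\subsection{Locating the Means}
\begin{definition}[Cover]
An $r$-cover is a list $\CC$ of at most $e^{r^2/2}$ points, called centers, such that every mean is within $r$ of a center. It is tight if every center is also within $r$ of a mean. We write $\nc(x)$ for the center nearest to $x$.
\end{definition}

For an $r$-cover, every mean $\mu$ and every $t\ge4r$,
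\begin{equation}\label{eq:vor}
\PP_{x\sim\NN(\mu,I)}\big[|\nc(x)-\mu|\ge t\big]\le e^{-t^2/32}.
\end{equation}
Indeed, a center at distance $D\ge t$ from $\mu$ beats one at distance at most $r$ only if a fixed unit projection of $x-\mu$ is at least $(D-r)/2$ (compare \cite[Proposition 2.1]{TH26}). This has probability at most $e^{-9t^2/128}$, and there are at most $e^{t^2/32}$ centers.

\begin{lemma}[Local subspaces]\label{lem:loc}
Let $\CC$ be an $r$-cover with $r\ge1$, translated so that a given center is $0$. For $m\ge1$ and $0<\zeta\le1/2$, in time $\poly(d,K,|\CC|,1/\zeta)(mr/\alpha)^{O(m)}$ one can compute chains of widths $K,K^2$ with $\err_j(\mu_i)\le\zeta$ and $\err'_j(\mu_i-\mu_l)\le\zeta$, for all $j\le m$ and all means of norm at most $20r$.
\end{lemma}

\begin{proof}
Let $r_1=C(mr/\alpha)\log(K/\zeta)\ge20r$, $R=10r_1$ and $G=\{x:|\nc(x)|\le5r_1\}$. The list is also an $r_1$-cover. By \eqref{eq:vor}, a component with $|\mu|>R$ gives $G$ mass at most $e^{-|\mu|^2/128}$. A component with $|\mu|\le r_1$ misses $G$ with probability at most $\alpha/2$, so it survives $S\one_G$ with probability at least $\alpha/2$.

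Apply Lemma \ref{lem:sub} with mass parameter $\alpha/2$ and accuracy $(\zeta\alpha/(16K))^2$. The means of interest have $w_ia(\mu_i)\ge\alpha/(16K)$, which gives the error bounds. For the time, use $(\log(K/\zeta))^m\le m!\,K/\zeta$.
\end{proof}

For $r\ge C\sqrt\Lambda$ put
\[
\mathcal T(r)=(K/\alpha)^{1+\log(\Lambda/\alpha)/\log(r^2/\Lambda)} .
\]

\begin{lemma}[Halving the radius]\label{lem:half}
Let $r\ge C\sqrt\Lambda$ and $Q=\lceil Kr/\alpha\rceil$. From an $r$-cover with at most $Q^3$ centers one can compute, with probability at least $1-4/Q$, a tight $r/2$-cover with at most $Q^2$ centers. The time is $\poly(d,r,\mathcal T(r))$.
\end{lemma}

\begin{proof}
Let $t=\log(r^2/\Lambda)$ and $m=\lceil208\log Q/t\rceil$. Both $t$ and $r^2/\log Q$ exceed any prescribed constant when $C$ is large. For every center $c$ we run the following procedure, in coordinates where $c=0$.

Compute $P'$ by Lemma \ref{lem:loc} with $\zeta=Q^{-5}(m+221r^2)^{-m/2}$. Say that a sample $X$ \emph{accepts} a sample $X'$ if $|\nc(X')|\le5r$ and
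\begin{equation}\label{eq:test}
|P'_mD^{[m]}|\le\vartheta:=Q^6m^{m/2},\qquad\text{where }D=(X-X')/\sqrt2 .
\end{equation}
Draw $Q^2$ fresh samples $X$. For each of them, draw $\poly(d,Q)$ fresh samples $X'$ and record the average of the accepted ones, if any, as a \emph{candidate}.

Fix a component $i$ and a center within $r$ of $\mu_i$. We show that one of the candidates of this center is close to $\mu_i$.

\emph{The test.} First let $X\sim\NN(\mu_i,I)$ and $X'\sim\NN(\mu_l,I)$ be untruncated, with $|\mu_l|\le20r$. The factors $D_b$ of $D^{[m]}$ are independent $\NN(v,mI)$, where $v=(\mu_i-\mu_l)/\sqrt2$ and $|v|^2\le221r^2$. If $l=i$, then $\EE|P'_mD^{[m]}|^2\le K^2m^m$, so \eqref{eq:test} fails with probability at most $Q^{-10}$.

Suppose instead that $|\mu_i-\mu_l|\ge r_2:=CQ^{26/m}\sqrt m$. Put $u=v/|v|$ and $T=u^{\otimes m}-(P'_m)^TP'_mu^{\otimes m}$, so that $|T|\le\zeta$. Then
\[
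|P'_mD^{[m]}|\ge\prod_b|u\cdot D_b|-|\ip{T}{D^{[m]}}| .
\]
The last term has second moment at most $\zeta^2(m+|v|^2)^m\le Q^{-10}$. It exceeds $\vartheta$ with probability at most $Q^{-10}$.

A Gaussian with mean $|v|$ and any variance has density at most $1/|v|$ on $[-|v|/2,|v|/2]$. Hence $\EE|u\cdot D_b|^{-1/2}\le5|v|^{-1/2}$, and Markov's inequality gives
\[
\PP\Big[\prod_b|u\cdot D_b|\le2\vartheta\Big]\le(2\vartheta)^{1/2}(25/|v|)^{m/2}\le Q^{-10}.
\]
So \eqref{eq:test} holds with probability at most $2Q^{-10}$. For truncated samples from these components, both error probabilities grow by a factor of at most $\alpha^{-2}$ and remain below $Q^{-8}$.

\emph{The average.} Let $X$ be a truncated sample from component $i$, and let $l$ be the random component of $X'$. By \eqref{eq:vor}, the condition $|\nc(X')|\le5r$ fails with probability at most $Q^{-8}$ given $l=i$. Given a component with $|\mu_l|>20r$, it holds with probability at most $e^{-|\mu_l|^2/128}/\alpha$. Therefore
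\[
\EE\big[|\mu_l-\mu_i|\,\one\{X'\text{ accepted},\ |\mu_l-\mu_i|\ge r_2\}\big]\le21rQ^{-8}+Q^{-8}\le Q^{-6}.
\]
By Markov's inequality, with probability at least $1/2$ the sample $X$ has two properties. The expectation above, conditioned on $X$, is at most $1/Q$. Also, $X$ accepts with probability at least $\alpha/(2K)\ge1/Q$.

Fix such an $X$ and condition on acceptance. The mean of $\mu_l$ is within $r_2+1$ of $\mu_i$. The noise $X'-\mu_l$ has density at most $Q/\alpha\le Q^2$ with respect to $\gamma$, so its mean has norm at most $2\sqrt{\log Q}$. The second moment of $X'$ is $\poly(d,Q)$, so the empirical average is within $1$ of its mean with probability at least $1/2$. In that case the candidate is within
\[
r_3:=CQ^{26/m}\sqrt{m+\log Q}
\]
of $\mu_i$. Each of the $Q^2$ draws of $X$ gives such a candidate with probability at least $\alpha/(4K)\ge1/Q$. Thus the at most $Q^5$ candidates form an $r_3$-cover, except with probability $Ke^{-Q}\le1/Q$.

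\emph{Pruning.} Draw $Q^2$ fresh samples and keep only their nearest candidates. By \eqref{eq:vor}, except with probability $2/Q$, every component is sampled and every kept point is within $4r_3$ of the mean of its sample's component. The result is a tight $4r_3$-cover. We allow a further failure probability $1/Q$ for the chains.

\emph{Parameters.} We have $\log Q=O(\Lambda+t)$, $m=O(1+\Lambda/t)$ and $Q^{26/m}\le e^{t/8}$. Hence
\[
4r_3\le Ce^{t/8}\sqrt{\Lambda t}\le\tfrac12e^{t/2}\sqrt\Lambda=r/2 .
\]
Finally, $\log(mr/\alpha)=O(t+\log(\Lambda/\alpha))$, so $(mr/\alpha)^m\le\poly(r,\mathcal T(r))$.
\end{proof}

\begin{lemma}[Finding a cover]\label{lem:cover}
For every $r\ge C\sqrt\Lambda$, a tight $r$-cover can be computed with probability $0.99$ in time $\poly(d,r,\mathcal T(r))$.
\end{lemma}

\begin{proof}
Let $r_0=2^jr$, where $j\ge1$ is least such that $r_0\ge2\sqrt d$. A standard Gaussian has norm above $r_0$ with probability at most $e^{-r_0^2/8}$. So $\lceil Kr_0/\alpha\rceil^2$ samples form an $r_0$-cover with probability $0.999$. Apply Lemma \ref{lem:half} $j$ times. The failure probabilities are bounded by a geometric series, and $\mathcal T$ is decreasing.
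\end{proof}

\subsection{Separated Means}
We now prove Theorem \ref{thm:sep}. We may assume $\Delta\le CK/\alpha$, since the exponent in the theorem is already $O(1)$ at that value. Compute a tight $r$-cover with $r=\Delta/100$, and keep a maximal set of centers at pairwise distance more than $2r$. This leaves exactly one center $c_i$ within $r$ of each $\mu_i$. It remains to remove the small overlap between components, so that the separation need not depend on $\eps$.

Let $\zeta>0$ be small and put $u_j=w_j/Z\in[1/K,1/\alpha]$. For each $i$, apply Lemma \ref{lem:view} with origin $c_i$ to $S$ restricted to the Voronoi cell of $c_i$. Use mass parameter $\alpha/2$, $n=2$, $R=Cr/(\alpha\zeta)$ and $A=R^C$. Let $a_i$ be the resulting function, in the original coordinates, and define
\[
\Gamma_i(u,\mu)=u\,a_i(\mu)\,(1,\mu-c_i)\in\RR^{1+d}.
\]
By \eqref{eq:vor}, component $i$ survives this truncation with probability at least $\alpha/2$. Hence $a_i(\mu_i)\ge\alpha/16$.

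Let $j\ne i$, $D=|c_j-c_i|\ge98r$ and $|\mu-c_j|\le r$. Both $\mu$ and $c_i+(1-\tau^2)(\mu-c_i)$ lie at least $0.45D$ beyond the bisector of $c_i$ and $c_j$. Their survival probabilities are therefore at most $e^{-D^2/10}$. By Lemma \ref{lem:view}(3), the Lipschitz constant of $\Gamma_i$ on $[0,1/\alpha]\times\{|\mu-c_j|\le r\}$ is at most
\begin{equation}\label{eq:lip}
CD\alpha^{-2}e^{-D^2/20}\le e^{-\Delta^2/25}.
\end{equation}
Estimating $\EE[W(1,Y/\tau)]$ gives a vector $M_i$ within $\zeta$ of $\sum_j\Gamma_i(u_j,\mu_j)$. Indeed, means within $R$ of $c_i$ contribute a bias of at most $2R/(\alpha A)$, by Lemma \ref{lem:view}(1). By items 2 and 3, the other means contribute at most $A^{O(1)}e^{-R^2/50}$ to either expression.

Start from $(\hat u_j,\hat\mu_j)=(0,c_j)$ and repeat the following update for all $i$ simultaneously:
\[
(b_0,b)=M_i-\sum_{j\ne i}\Gamma_i(\hat u_j,\hat\mu_j),\qquad
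\hat\mu_i\leftarrow c_i+b/b_0,\qquad\hat u_i\leftarrow b_0/a_i(\hat\mu_i).
\]
The last step uses the new $\hat\mu_i$. We project the new values onto $\{|\mu-c_i|\le r\}$ and $[0,1/\alpha]$. We evaluate $a_i$ and the sum to accuracy $\zeta$ by simulating coins.

Let $E=\max_j(|\hat u_j-u_j|+|\hat\mu_j-\mu_j|)\le1/\alpha+2r$. By \eqref{eq:lip}, $(b_0,b)$ is within $\delta=Ke^{-\Delta^2/25}E+2\zeta$ of $\Gamma_i(u_i,\mu_i)$. The first coordinate of the latter is at least $\alpha/(16K)$, and $a_i$ is $1$-Lipschitz. So there is an absolute constant $C_2$ such that the new error is at most $(Kr/\alpha)^{C_2}\delta$, provided $\delta\le(Kr/\alpha)^{-C_2}$.

When the constant in $\Delta\ge C\sqrt\Lambda$ is large, $e^{\Delta^2/25}$ exceeds any prescribed power of $Kr/\alpha$. Take $\zeta=\eps(Kr/\alpha)^{-C}$. Then the proviso always holds, and the new error is at most $E/2+\eps/(8K)$. After $O(\log(Kr/(\alpha\eps)))$ updates, $E\le\eps/(3K)$. Since $\sum_ju_j\ge1$, normalizing the $\hat u_j$ gives the weights within $\eps$. \qed

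\subsection{Arbitrary Means}
We now prove Theorem \ref{thm:arb}. Compute a tight $r$-cover $\CC$ with $r=C\sqrt L$; here $\mathcal T(r)\le(L/\alpha)^{O(L)}$. We estimate $f$ separately near each center $c$. In coordinates where $c=0$, let
\[
G=G_c=\{x:\ |x\cdot c'|\le8r|c'|\text{ for all }c'\in\CC\}.
\]
A component with $|\mu|\le4r$ misses $G$ with probability at most $2|\CC|e^{-8r^2}\le e^{-7r^2}$. By tightness, Lemma \ref{lem:ext}(2) applies with this $G$ and $R=r$.

The extrapolation weights are large, so we must check that they do not amplify distant components. Any mean $\mu$ can be written as $c'+u$ with $c'\in\CC$ and $|u|\le r$. Hence
\[
|\mu\cdot x|\le8r(|\mu|+r)+|u\cdot x|\qquad\text{for }x\in G .
\]
This has two consequences. First,
\begin{equation}\label{eq:far}
\norm{\one_Ge_\mu}_4\le2\exp\big(8r|\mu|+10r^2-|\mu|^2/2\big),
\end{equation}
which is always at most $2e^{42r^2}$, and is at most $e^{-r^2}$ if $|\mu|\ge20r$. Second, $\omega(y,z)$ vanishes for $z\notin G$, so Lemma \ref{lem:ext}(1) with $\rho=32$ gives
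\[
\norm{\one_G(\Res_\mu-\bar\omega e_\mu)}_2\le2^{-n}M\exp\big(512r|\mu|-|\mu|^2/2+Cr^2\big)\le2^{-n}Me^{Cr^2}.
\]
These bounds hold for every mean, however far away it is.

Take $p$ and then $n$ to be large multiples of $r^2$, and multiply $W$ by $\one_G(Y)$. We get a signed sampler for $F=\one_G\sum_iw_ie_{\mu_i}$ with bias $e^{-r^2}$, scale $1/Z$ and cost $(L/\alpha)^{O(L)}$. Compute a chain up to order $n$ by Lemma \ref{lem:loc}, with $\zeta=e^{-r^2}/n$. By \eqref{eq:far}, Lemma \ref{lem:fit} applies with $R=20r$, $\mathcal I=\{i:|\mu_i|\le20r\}$ and $\eta=e^{-r^2}$. It returns $h_c$ with $\norm{Zh_c-F}_1\le7e^{-r^2}$.

Back in the original coordinates, define
\[
\hat f(x)=|h_{\nc(x)}(x)|\,\NN(x;\nc(x),I).
\]
The scale $1/Z$ is the same for all centers. Using \eqref{eq:vor} with $t=4r$, we find
\[
\int|Z\hat f-f|\le7|\CC|e^{-r^2}+\PP_{x\sim f}[x\notin G_{\nc(x)}]
\le7|\CC|e^{-r^2}+e^{-r^2/2}+|\CC|e^{-7r^2}\le\eps .
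\]
The distribution proportional to $\hat f$ is thus within $\eps$ of $f$. It can be sampled by rejection from the uniform mixture of the $\NN(c,I)$, $c\in\CC$. Since $|\CC|=e^{O(L)}$, the total time is $\poly(d)(L/\alpha)^{O(L)}$. \qed

\section{On the Sample Complexity}
In this section we prove the lower bound of Theorem \ref{thm:bdd}. Let $d=1$, $m=m_*$, $\beta=\log(1/\alpha)$ and
\[
x_0=\sqrt{\beta/2},\qquad h=\alpha^{1/4},\qquad S=[x_0,x_0+h].
\]
For small $\alpha$ we have $\gamma(S)\ge he^{-x_0^2-1}/\sqrt{2\pi}\ge5\alpha$.

\begin{lemma}[A signed mixture that is small on $S$]\label{lem:low}
If $\alpha$ and $\eps$ are small, there is $g=\sum_{j=0}^n\nu_je_{\mu_j}$ with $n\le m-3$, $\mu_j\in[-R,0]$ and $\sum|\nu_j|=1$, such that $\norm g_1\ge\sqrt\eps$ and $\sup_S|g|\le(\alpha/m)^{\Omega(m)}$.
\end{lemma}

\begin{proof}
We take $g(x)=V^{-1}\sum_jd_je^{(x-x_0)\mu_j}$. Thus $\nu_j=V^{-1}d_je^{-x_0\mu_j+\mu_j^2/2}$, and $V$ is chosen so that $\sum|\nu_j|=1$. Put $m_0=R^2+R\sqrt\beta$. It is large, and $m_0\le m$ by \eqref{eq:m}. We consider two cases.
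\begin{itemize}
\item $m\le300m_0$. Let $n=\lfloor m_0/10\rfloor$, $\mu_0=-R$ and $\mu_j=-jR/(2n)$ for $j\ge1$. Let $d_j=\prod_{l\ne j}(\mu_j-\mu_l)^{-1}$. Then $V\ge|d_0|\ge R^{-n}$ and
\[
\sum_{j\ge1}|d_j|\le\frac2R\Big(\frac{2n}R\Big)^{n-1}\frac{2^{n-1}}{(n-1)!}\le(4e/R)^n .
\]
Hence $\sum_{j\ge1}|\nu_j|\le(4e)^ne^{-x_0R/2-3R^2/8}|\nu_0|\le|\nu_0|/3$, and $\norm g_1\ge1/2$. The function $Vg(x)$ is an $n$th divided difference of $\mu\mapsto e^{(x-x_0)\mu}$ at nonpositive nodes. On $S$ it is therefore at most $h^n/n!$ in absolute value.

\item $m>300m_0$. Let $n=\lfloor m/15\rfloor\ge16m_0$, so that $\kappa(n)\le1/2$. Let $\mu_j=-jR/n$ and $d_j=(-1)^j\binom nj$. Then
\[
Vg(x)=\big(1-e^{-(x-x_0)R/n}\big)^n,\qquad1\le V\le2^ne^{m_0}\le(2e)^n .
\]
The set $\{x\le-\sqrt n\}$ has measure at least $e^{-2n}$, and on it $V|g|\ge(\kappa(n)/\sqrt2)^n$. Since $\kappa$ is decreasing and $m$ is minimal in \eqref{eq:m},
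\[
\norm g_1\ge(\kappa(n)/64)^n\ge\kappa(m-1)^{7n}\ge\kappa(m-1)^{(m-1)/2}>\sqrt\eps .
\]
\end{itemize}
In both cases $\sup_S|g|\le(eRh/n)^n$. Since $n=\Omega(m)$ and $R\le\sqrt m$, this is at most $(\alpha/m)^{n/8}$ for small $\alpha$.
\end{proof}

Let $\sigma=\sum_j\nu_j$ and define densities with respect to $\gamma$ by
\[
q_\pm=\frac14\Big(1+e_{\pm1}+\sum_j\Big(|\nu_j|+\frac1{n+1}\Big)e_{\mu_j}\Big),\qquad
p_\pm=\frac{4q_\pm+g}{4+\sigma}.
\]
Each is a mixture of at most $m$ Gaussians, with means in $[-R,R]$ and weights at least $1/(5m)$. Each is at least $1/5$ pointwise, so it gives $S$ mass at least $\alpha$.

We have $p_\pm-q_\pm=(g-\sigma q_\pm)/(4+\sigma)$. The larger of the two norms $\norm{g-\sigma q_\pm}_1$ is at least $\norm g_1-|\sigma|$. It is also at least $|\sigma|\norm{q_+-q_-}_1/2\ge|\sigma|/6$. Hence it is at least $\norm g_1/7$. For one choice of sign, the two mixtures are thus at total variation distance at least $\sqrt\eps/70>2\eps$.

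On $S$ the ratio $p_\pm/q_\pm$ is proportional to $1+g/(4q_\pm)$, and $4q_\pm\ge1$. So the truncated distributions are at distance $O(\sup_S|g|)$. An $\eps$-accurate estimator distinguishes them, which takes $(m/\alpha)^{\Omega(m)}$ samples. This completes the proof of Theorem \ref{thm:bdd}. \qed

\begin{remark}
Take $R=\sqrt\beta$ and a small fixed $\eps$, so that $m=\Theta(\beta)$. All means above are within $O(\sqrt\beta)$ of $S$. Hence \eqref{eq:ass} holds with $K=5m$ and survival probabilities $\alpha^{O(1)}$, and $L=\Theta(\beta)$. The lower bound becomes $e^{\Omega(L^2)}$, which matches Theorem \ref{thm:arb} on these instances. In particular, the time in that theorem cannot be made polynomial in $1/\alpha$.
\end{remark}

\section{Conclusion}
Mixtures of many Gaussians with a known common covariance remain efficiently learnable under arbitrary truncation. The time is polynomial at separation $(\log k)^{1/2+c}$ and almost polynomial with no separation. For bounded means it is polynomial in $d$, $k$ and the optimal sample size on the line. The following questions remain open.
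\begin{itemize}
\item The last $\log\log$: under \eqref{eq:ass} with constant $\alpha$, is polynomial time possible at separation $C\sqrt{\log k}$, or with no separation? In the latter case Theorem \ref{thm:bdd} shows that an algorithm must use the survival of every component, and not only the total mass of $S$.
\item Light components: can the lower bound on the weights be removed from Theorem \ref{thm:arb}, as it was for complete data in \cite{TH26}?
\end{itemize}

\appendix
\section{The Interpolation Error in Lemma \ref{lem:ext}}\label{app:int}
We use Hermite's contour formula. The function
\[
\Phi(w)=\exp\Big(\frac{w+w^{-1}}2\,\mu\cdot z+\frac{w-w^{-1}}{2\mathrm i}\,\mu\cdot y-\frac{|\mu|^2}2\Big)
\]
is holomorphic for $w\ne0$, and $\Phi(e^{\mathrm i\theta})=e_\mu(x_\theta)$. Let $\Omega(w)=\prod_{j=0}^{2n}(w-e^{\mathrm i\theta_j})$. The residue theorem on the annulus $1/\rho<|w|<\rho$ gives
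\[
\mathrm i^n\Big(\Phi(\mathrm i)-\sum_j\ell_j\Phi(e^{\mathrm i\theta_j})\Big)
=\frac1{2\pi\mathrm i}\oint\frac{w^n\Phi(w)\,\Omega(\mathrm i)}{\Omega(w)(w-\mathrm i)}\,dw .
\]
Here $|\Omega(\mathrm i)|\le2^{2n+1}$. Each of the $2n+2$ factors in the denominator has modulus at least $\rho/2$ on the outer circle and at least $1/2$ on the inner one. Each circle therefore contributes at most $8\cdot16^n\rho^{-n-1}\max|\Phi|$. On both circles $|\Phi|\le e^{\rho|\mu\cdot y|+\rho|\mu\cdot z|-|\mu|^2/2}$. Since $\rho\ge16$, the claimed bound follows.

\section{Proof of Lemma \ref{lem:comp}}\label{app:comp}
Suppose $P_{j-1}$ has been built. Put $\bar P=P_{j-1}\otimes I_d$, $u_i=\bar Pv_i^{\otimes j}$ and $\Sigma=\sum_ib_iu_iu_i^T$. This matrix has order at most $kd$ and rank at most $k$.

For a matrix $X$ of unit Frobenius norm, $T=\bar P^TX\bar P$ is a unit tensor of order $2j$, and $\ip X\Sigma=\ip{F}{\ip{T}{H_{2j}}}$. Replacing $F$ by $\tilde F$ therefore changes $\Sigma$ by at most $(2m)^m\eta$ in Frobenius norm. For a single entry, $\ip{T}{x^{[2j]}}$ is a polynomial of degree $2j$ and norm $(2j)^j$ that we can evaluate efficiently. Estimating all entries and symmetrizing gives $\lambda\hat\Sigma$ with $|\hat\Sigma-\Sigma|\le2(2m)^m\eta$.

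Let the rows of $U_j$ be the top $k$ eigenvectors of $\hat\Sigma$, or all of them if there are fewer. They do not depend on $\lambda$. Put $\Pi=U_j^TU_j$, and let $\Pi_*$ be a projection of the same rank whose range contains every $u_i$. Since $\tr(\Pi_*\hat\Sigma)\le\tr(\Pi\hat\Sigma)$,
\[
\sum_ib_i|u_i-\Pi u_i|^2=\tr((\Pi_*-\Pi)\Sigma)\le2\sqrt k\,|\hat\Sigma-\Sigma|\le4\sqrt k\,(2m)^m\eta .
\]
By Pythagoras, $\err_j(v_i)^2=|v_i|^2\err_{j-1}(v_i)^2+|u_i-\Pi u_i|^2$. Summing over the steps proves the lemma. \qed

\section{Proof of Lemma \ref{lem:fit}}\label{app:fit}
Let $\Psi=(P_jH_j)_{j\le n}$, a vector of at most $(n+1)k$ functions. Let
\[
b_*=\Big(\sum_{i\in\mathcal I}w_iP_j\mu_i^{\otimes j}/j!\Big)_{j\le n},\qquad\text{so that }|b_*|\le e^R .
\]
By the Hermite expansion and the hypotheses, $b_*\cdot\Psi$ is within $2\eta$ of $\sum_{i\in\mathcal I}w_ie_{\mu_i}$ in $L^2$.

Clip each coordinate of $P_jx^{[j]}$ and average it over polynomially many fixed draws of the splitting noise. This gives an explicit bounded vector function $\psi$ with $\norm{\,|\psi-\Psi|\,}_2\le\eta e^{-R}$. Hence $\|\one_G\,b_*\cdot\psi-\tilde F\|_2\le5\eta$.

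Up to an additive constant, $\|\one_G\,b\cdot\psi-\lambda\tilde F\|_2^2$ equals
\[
\EE_\gamma\big[\one_G(b\cdot\psi)^2\big]-2\,\EE\big[W\one_G(Y)\,b\cdot\psi(Y)\big].
\]
The coefficients of this quadratic are expectations of bounded variables. Its empirical version is convex, and with polynomially many draws it is uniformly within $\eta^2$ on the ball $|b|\le Be^R$. This ball contains $\lambda b_*$. Minimize the empirical version over the ball to accuracy $\eta^2$, and let $h=\one_G\,b\cdot\psi$. Then $\|h-\lambda\tilde F\|_2^2\le25\lambda^2\eta^2+3\eta^2$. Since $\lambda\ge1$, we obtain $\norm{h/\lambda-F}_2\le7\eta$. \qed

\end{document}
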